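# Plateaus and Maximal Increments of the Modulus of Continuity of Brownian Motion

Claude

*Autonomous unpublished manuscript*

**Abstract.** The modulus of continuity $\omega(\delta)$ of a Brownian path on $[0,1]$ is studied as a random function of $\delta$. Almost surely it is a devil's staircase, growing only on a set of dimension $1/2$. As $\ell\to0$, the number of its plateaus longer than $\ell$ is asymptotic to $\Gamma(1/4)^2\pi^{-2}\ell^{-1/2}$ times the range of the path. The same method gives the exact modulus of continuity of $\omega$ itself. On every interval which is bounded away from zero and on which $\omega$ is not constant, it is one half of Lévy's function. Both limit theorems are derived from corresponding results for the infimal convolution of two independent first passage processes.

## 1 Introduction

We describe how the modulus of continuity
$$\omega(\delta)=\max\{|W_t-W_s|:\ s,t\in[0,1],\ |t-s|\le\delta\}$$
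of a standard Brownian motion $W$ depends on $\delta$. Lévy [15] proved that almost surely $\omega(\delta)/g(\delta)\to1$ as $\delta\to0$, where $g(\delta)=\sqrt{2\delta\ln(1/\delta)}$. Dobric and Marano [6] bound the distribution of this ratio, first for fixed $\delta$ and then uniformly in $\delta$. They note that the second task is harder because the ratio need not be monotone. This raises the question answered here: where, and how fast, does $\omega$ actually grow?

Let $\mathcal K$ be the support of the measure $d\omega$. Call the components of $[0,1]\setminus\mathcal K$ *plateaus*, and let $\mathcal N_\ell(\delta_1,\delta_2)$ be the number of plateaus in $[\delta_1,\delta_2]$ which are longer than $\ell$. In section two we represent the inverse of $\omega$ locally by two independent first passage processes. In section three we prove a law of large numbers for this representation.

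In section four we count plateaus. Almost surely, for all $0\le\delta_1<\delta_2\le1$,
$$\lim_{\ell\to0}\sqrt\ell\,\mathcal N_\ell(\delta_1,\delta_2)=\kappa\,\bigl(\omega(\delta_2)-\omega(\delta_1)\bigr),\qquad \kappa=\frac{\Gamma(1/4)^2}{\pi^2}\approx1.332. \tag{1}$$
Thus the set $\mathcal K$ alone determines $\omega$.

In section five we find the modulus of continuity of $\omega$. Almost surely, for all $0<\delta_1<\delta_2\le1$ with $\omega(\delta_1)<\omega(\delta_2)$,
$$\lim_{\varepsilon\to0}\ \sup_{\delta_1\le\delta\le\delta_2-\varepsilon}\frac{\omega(\delta+\varepsilon)-\omega(\delta)}{g(\varepsilon)}=\frac12. \tag{2}$$
We also show that $\mathcal K$ has dimension $1/2$. It follows that $\omega/g$ has negative derivative almost everywhere in $(0,1/e)$, while its total variation on $[\delta,1/e]$ is asymptotic to $\ln(1/\delta)$.

These results differ in kind from the earlier work known to us, which concerns the size of the modulus. That work includes an integral test [5], a Gumbel limit for standardized increments [12], explicit and uniform bounds [4, 6], deviation frequencies [10], and Besov–Orlicz versions [16]. A different random set of lags, those at which the path repeats a value, is studied in [7].

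The closest precedents concern the running maximum of $W$. It satisfies (1) with constant $\sqrt{2/\pi}$, by a theorem of Lévy (see [11]), and (2) with constant $1/\sqrt2$, by a theorem of Hawkes [9]. Both proofs use the fact that its inverse is a subordinator. Here the inverse is a minimum over all positions of an interval, and the best position keeps moving. The two pairs of constants have different products, so no multiple of the running maximum satisfies both (1) and (2).

We use two ideas from elsewhere. The difference of two first passage processes was used by Randon-Furling [17] to explain the exponent $1/4$ found in [2] for ordered Brownian maxima. The decomposition of a positive random walk into reversed ladder excursions is due to Tanaka [18].

**Remark 1.** The restriction $\delta_1>0$ in (2) is needed. For $\delta_1=0$, subadditivity shows that the largest increment is $\omega(\varepsilon)$, so the limit is $1$.

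**Remark 2.** The letters $c,C$ denote positive constants which may change from line to line and may depend on parameters held fixed. The integer $n$ is always assumed large.

## 2 The First Passage Construction

Let $\sigma(x)$ be the first time a standard Brownian motion reaches $x\ge0$, and let $\hat\sigma$ be an independent copy of $\sigma$. These are left-continuous subordinators with $\mathbb Ee^{-\theta\sigma(x)}=e^{-x\sqrt{2\theta}}$ and Lévy measure $\nu(u,\infty)=\sqrt{2/(\pi u)}$. The density of $\sigma(x)$ is $f_x(t)=x(2\pi t^3)^{-1/2}e^{-x^2/2t}$, and
$$\mathbb P(\sigma(x)\le t)\le e^{-x^2/2t},\qquad \mathbb P(\sigma(1)>t)\le t^{-1/2}.$$
The *localized process* is the increasing process
$$\tau(y)=\min_{0\le x\le y}\bigl(\sigma(x)+\hat\sigma(y-x)\bigr).$$
The minimum is attained, by lower semicontinuity. We call $(x,x')$ an *optimal pair* if $\sigma(x)+\hat\sigma(x')=\tau(x+x')$. For each $h>0$, the process $h^{-2}\tau(h\,\cdot)$ has the law of $\tau$.

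Let $R=\omega(1)$ be the range of $W$. Put $T(y)=\min\{\delta:\omega(\delta)\ge y\}$ for $0\le y\le R$, and $T(y)=\infty$ for $y>R$. Except for the last one, the plateaus are the nonempty intervals $(T(y),T(y+))$ with $0<y<R$. The sets $\mathcal K$ and $T([0,R])$ differ by a countable set.

A *window of height* $y$ is an interval $[s,t]\subset[0,1]$ with $t-s=T(y)$ and $|W_t-W_s|=y$. The extrema of $W$ on a window are attained at its endpoints, and this property passes to limits. Almost surely no nondegenerate interval $[0,t]$ or $[s,1]$ has this property. Hence, for $y_0>0$, the windows of height at least $y_0$ and their limits form a compact family of nondegenerate subintervals of $(0,1)$.

Extend $W$ to a two-sided Brownian motion. A *chart* $\alpha$ consists of rationals $0<q<q'<1$ and a sign $\pm$. Put $Z_\alpha=\pm(W_{q'}-W_q)$ and $d_\alpha=\min(q,1-q')$. The first passage processes of $\pm(W_{q'+u}-W_{q'})$ and $\pm(W_q-W_{q-u})$, $u\ge0$, define a copy $\tau_\alpha$ of $\tau$ which is independent of $Z_\alpha$. Set
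$$T_\alpha(y)=q'-q+\tau_\alpha(y-Z_\alpha),\qquad y\ge Z_\alpha .$$
This is the length of an interval containing $[q,q']$ over which $\pm W$ increases by $y$. Therefore
$$T(y)\le T_\alpha(y)\quad\text{if } y\ge\max(Z_\alpha,0)\text{ and }\tau_\alpha(y-Z_\alpha)\le d_\alpha . \tag{3}$$
The chart *covers* $[s,t]$ if $s<q<q'<t$, its sign is that of $W_t-W_s$, and $(q-s)+(t-q')<d_\alpha/2$. The *margins* are then $x=\pm(W_t-W_{q'})$ and $x'=\pm(W_q-W_s)$.

**Lemma 1.** *The following hold almost surely.*

*(a) If $\alpha$ covers a window of height $y$, then $T(y)=T_\alpha(y)$ and the margins form an optimal pair for $\tau_\alpha$. If also $\ell\le d_\alpha/2$ and $T$ jumps by more than $\ell$ at $y$, then so does $T_\alpha$.*

*(b) For each $y_0>0$ there are finitely many charts and a number $x_0>0$ such that every window of height at least $y_0$ is covered by one of these charts, with both margins at least $x_0$.*

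*(c) Lebesgue almost every $y\in(0,R)$ has a neighborhood on which $T=T_\alpha$ for some $\alpha$.*

*Proof.* (a) The margins are nonnegative and have sum $y-Z_\alpha$. Moreover,
$$\tau_\alpha(y-Z_\alpha)\le\sigma(x)+\hat\sigma(x')\le(t-q')+(q-s)<d_\alpha/2 .$$
By (3), the first two inequalities are equalities. If $T_\alpha$ jumps by at most $\ell$ at $y$, then (3) applies just to the right of $y$ and gives $T(y+)\le T(y)+\ell$.

(b) Since $W$ is constant on no interval, each member of the compact family above is covered by a chart with strictly positive margins. This is an open condition on $(s,t)$, so compactness applies.

(c) Fix $y>0$ and suppose that there are two windows of height $y$. They have equal length, so some rational interval $[q,q']$ lies in one and misses the other. Let $\delta^*$ be the least length of a subinterval of $[0,q]$ or $[q',1]$ over which $W$ changes by $y$ in absolute value. Then $\delta^*=T(y)$, and for one of the two signs
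$$y=\max\{\pm(W_t-W_s):\ 0\le s\le q,\ q'\le t\le1,\ t-s\le\delta^*\}.$$
The right side is $\pm(W_{q'}-W_q)$ plus a function of the increments outside $[q,q']$. So this event has probability zero.

By Fubini's theorem, almost every $y\in(0,R)$ has a unique window and is a continuity point of $T$. Windows of heights $y'\to y$ then converge to that window. One chart covers all of them for $y'$ near $y$, and (a) applies. ∎

## 3 Averages Along the Minimizers

In this section we restrict the minimization defining $\tau$ to the integers. We show that the surroundings of the minimizers at different heights are nearly uncorrelated. This takes the place of independent increments in the later sections.

### 3.1 Preliminaries

Extend $\sigma$ and $\hat\sigma$ to $\mathbb R$ with stationary independent increments. Cut $\sigma$ into *blocks* $A_i=(\sigma(i-1+u)-\sigma(i-1))_{0\le u\le1}$, and cut $\hat\sigma$ into blocks $B_j$ in the same way. Write $a_i=A_i(1)$ and $b_j=B_j(1)$. For $k\ge1$ let
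$$F_k(i)=\sigma(i)+\hat\sigma(k-i),\qquad i=0,\dots,k.$$
Let $i_k$ be the almost surely unique minimizer, and put $j_k=k-i_k$.

A *letter* is a pair of blocks $(A,B)$, and its *step* is $A(1)-B(1)$. A finite sequence of letters is a *word*, and an infinite one is an *arm*. At a lattice point $(i,j)$ there are two independent arms of i.i.d. letters,
$$\mathsf R_{ij}=\bigl((A_{i+v},B_{j+1-v})\bigr)_{v\ge1},\qquad \mathsf L_{ij}=\bigl((B_{j+v},A_{i+1-v})\bigr)_{v\ge1}.$$
We also write $\mathbb P$ for their common law. Let $E_m$ be the set of arms whose first $m$ partial sums of steps are positive. The steps have a symmetric continuous law, so Sparre Andersen's theorem [8, Ch. XII] gives
$$u_m:=\mathbb P(E_m)=\binom{2m}{m}4^{-m}\asymp(m+1)^{-1/2}.$$
For $i+j=k$, we have $i_k=i$ exactly when $\mathsf R_{ij}\in E_j$ and $\mathsf L_{ij}\in E_i$. Thus $\mathbb P(i_k=i)=u_iu_j$, and for $w\ge1$,
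$$\mathbb P(\min(i_k,j_k)\le w)\le C\sqrt{w/k}. \tag{4}$$

A random *piece* is obtained by drawing i.i.d. letters until the sum of their steps is first positive, and then reversing their order. Its length exceeds $m$ with probability $u_m$. All its partial sums are at least as large as its total sum.

A word has positive partial sums if and only if it is a concatenation of pieces, and this decomposition is unique. To see this, cut the reversed word at its ascending ladder epochs. Following [18], let $\mathbb Q$ be the law of an arm made of i.i.d. pieces. Let $\Lambda_N$ be the total length of the first $N$ pieces.

**Lemma 2.** *(a) $\mathbb Q(\Lambda_N>w)\le CN/\sqrt w$ and $\mathbb Q(\Lambda_N<m)\le C\sqrt m/N$.*

*(b) Under $\mathbb P(\cdot\mid E_j)$, decompose the first $j$ letters into pieces. The possibly defective law of the first $N$ pieces dominates their law under $\mathbb Q$ restricted to $\{\Lambda_N\le j\}$.*

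*(c) For $1\le m\le j$, the laws of the first $m$ letters under $\mathbb Q$ and under $\mathbb P(\cdot\mid E_j)$ differ in total variation by at most $C(m/j)^{1/4}$.*

*Proof.* The probabilities in (a) are at most $Nw^{-1}\mathbb E\min(\Lambda_1,w)$ and $(1-u_m)^N$ respectively. In (b), the first $N$ pieces may be followed by any word of length $j-\Lambda_N$ with positive partial sums. The relative density is therefore $u_{j-\Lambda_N}/u_j\ge1$. Part (c) follows from (a) and (b) with $N=\lceil(mj)^{1/4}\rceil$. ∎

The next lemma says that minimizers at different heights are usually far apart in both coordinates.

**Lemma 3.** *Let $0<\eta<1$ and $w=\lfloor n^{1-\eta}\rfloor$. Let $D_{kl}$ be the event that $|i_k-i_l|\le2w$ or $|j_k-j_l|\le2w$. Then $\sum_{k,l\le n}\mathbb P(D_{kl})\le Cn^{2-c}$.*

*Proof.* By symmetry it is enough to prove
$$\mathbb E\max_{0\le i\le n}\#\{l\le n:\ i\le i_l\le i+w\}\le Cn^{1-c}. \tag{5}$$
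Put $M=\lfloor\frac\eta2\log_2n\rfloor$ and $d_r=2^rw$, so that $d_M\le n^{1-\eta/2}$. By (4), the values $i<d_M$ contribute at most $Cn^{1-\eta/4}$.

For $d_M\le i\le n$, let $\mathcal R_i$ be the set of $r\in\{1,\dots,M\}$ with $\sigma(i)-\sigma(i-d_r)>\theta d_r^2$. The increments over the intervals $[i-d_r,i-d_{r-1}]$ are independent. So, for a small fixed $\theta>0$,
$$\mathbb P(|\mathcal R_i|<M/2)\le2^M\,\mathbb P(\sigma(1/2)\le\theta)^{M/2}\le n^{-2}.$$
We may thus condition on $\sigma$ and assume that $|\mathcal R_i|\ge M/2$ for all these $i$.

Suppose that $i\le i_l\le i+w$, and put $j=l-i-w$. The inequalities $F_l(i_l)\le F_l(i-d_r)$ imply the event
$$G_{il}=\{\hat\sigma(j+2d_r)-\hat\sigma(j)>\theta d_r^2\ \text{ for all }r\in\mathcal R_i\}.$$
On this event a Brownian motion lies below $2d_r$ at time $\theta d_r^2$ for every $r\in\mathcal R_i$. Its values at these times have correlations $2^{-|r-r'|}$, so their correlation matrix is at most $3I$.

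A standardized Gaussian vector $(Y_r)$ with this property satisfies $\mathbb P(Y_r\le a\text{ for all }r)\le\prod_r\mathbb P(Y_r\le a)^{1/3}$, by [3, Theorem 1(i)]. With $\Phi$ the normal distribution function, we obtain
$$\mathbb P(G_{il}\mid\sigma)\le\Phi(2/\sqrt\theta)^{M/6}\le Cn^{-c}.$$
For fixed $i$, the events $G_{il}$ with $l$ in one residue class modulo $2d_M$ are conditionally independent. Each class has at least $n^{\eta/2}/3$ members in $[1,n]$. By Hoeffding's inequality, the proportion which occur exceeds $Cn^{-c}+n^{-\eta/8}$ with probability at most $\exp(-\frac23n^{\eta/4})$. A union bound over $i$ and the classes proves (5). ∎

### 3.2 A law of large numbers

**Theorem 1.** *Let $0<\eta<1$. Let $\phi$ be a measurable function of two arms, with values in $[0,1]$, which depends only on their first $m=\lfloor n^{1-\eta}\rfloor$ letters. Put $\phi_k=\phi(\mathsf R_{i_kj_k},\mathsf L_{i_kj_k})$ and $\bar\phi=\int\phi\,d(\mathbb Q\otimes\mathbb Q)$. Then for every $I\subset\{1,\dots,n\}$,*
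$$\mathbb E\Bigl(\sum_{k\in I}(\phi_k-\bar\phi)\Bigr)^2\le Cn^{2-c},$$
*where $c$ and $C$ depend only on $\eta$.*

*Proof.* Put $w=\lfloor n^{1-\eta/2}\rfloor$, $K=\lceil n^{\eta/12}\rceil$ and $N=\lceil K\sqrt m\rceil$. Then both $KN/\sqrt w$ and $\sqrt m/N$ are at most $C/K$.

Fix $k$ and put $e_k=K^{-1/2}+\sqrt{w/k}$. Decompose into pieces the first $j_k$ letters of $\mathsf R_{i_kj_k}$ and the first $i_k$ letters of $\mathsf L_{i_kj_k}$. Let $\Omega_k$ be the event that each of these two words has at least $KN$ pieces, of which the first $KN$ have total length at most $w$. On $\Omega_k$, divide these $KN$ pieces of each word into $K$ consecutive groups of $N$.

If $\Omega_k$ occurs and both $v$th groups have at least $m$ letters, let $\psi_v$ be the value of $\phi-\bar\phi$ on this pair of groups. Otherwise put $\psi_v=0$.

By (4) and Lemma 2, outside an event of probability $Ce_k$, the event $\Omega_k$ occurs and these pieces can be coupled with i.i.d. pieces. For i.i.d. pieces, the variables corresponding to $\psi_v$ are independent and bounded, with mean $O(1/K)$. Hence
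$$\mathbb P(\psi_1\ne\phi_k-\bar\phi)\le Ce_k,\qquad \mathbb E\Bigl|\frac1K\sum_{v=1}^K\psi_v\Bigr|\le Ce_k. \tag{6}$$

On $\Omega_k$, let $\pi_v$ exchange the first and the $v$th group in both words. Elsewhere let $\pi_v$ be the identity. A concatenation of pieces has positive partial sums, so $\pi_v$ preserves $i_k$ and $\Omega_k$ and is an involution. On each of finitely many measurable sets, it is a fixed permutation of the i.i.d. letters $(A_i,B_{k+1-i})$, $1\le i\le k$. Therefore it preserves $\mathbb P$. Also $\psi_1\circ\pi_v=\psi_v$.

The map $\pi_v$ moves only blocks within distance $w$ of $i_k$ or $j_k$. It leaves $\sigma(i)$ unchanged for $|i-i_k|\ge w$, and $\hat\sigma(j)$ unchanged for $|j-j_k|\ge w$.

Define $D_{kl}$ as in Lemma 3, with the present $w$. Suppose that neither a configuration nor its image lies in $D_{kl}$. Then both minimizers of $F_l$ lie in the set where the two versions of $F_l$ agree, so the minimizers coincide. Since $m\le w$, the values of $\phi_l$ also coincide. Thus $\mathbb P(\phi_l\circ\pi_v\ne\phi_l)\le2\mathbb P(D_{kl})$, and
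$$\bigl|\mathbb E\,\psi_1(\phi_l-\bar\phi)-\mathbb E\,\psi_v(\phi_l-\bar\phi)\bigr|\le2\mathbb P(D_{kl}).$$
Averaging over $v$ and using (6) gives
$$|\mathbb E(\phi_k-\bar\phi)(\phi_l-\bar\phi)|\le Ce_k+2\mathbb P(D_{kl}).$$
Sum over $k$ and $l$, and apply Lemma 3 with $\eta/2$ in place of $\eta$. ∎

## 4 Jumps of the Localized Process and Plateaus of the Modulus

Let $N_\ell(y)$ be the number of jumps of $\tau$ in $[0,y)$ which are larger than $\ell$. We first compute its mean, then prove that it concentrates, and finally pass to $\omega$.

### 4.1 Preliminaries

The process $X=\sigma-\hat\sigma$ is symmetric stable, with $\mathbb Ee^{i\xi X_x}=e^{-2x\sqrt{|\xi|}}$. Put $\bar X_x=\sup_{0\le v\le x}X_v$. The Baxter–Donsker formula ([1]; see [13, (1.1)]) states that
$$\int_0^\infty e^{-\lambda x}\,\mathbb Ee^{-\theta\bar X_x}\,dx=\frac1{\sqrt\lambda}\exp\Bigl(-\frac1\pi\int_0^\infty\frac{\ln(\lambda+2\sqrt{\theta u})}{1+u^2}\,du\Bigr). \tag{7}$$
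We also use the following bound from [13, Theorem 4.6]:
$$\mathbb P(\bar X_x\le u)\le Cu^{1/4}x^{-1/2},\qquad u,x>0. \tag{8}$$

**Lemma 4.** *As $y\to\infty$, $\mathbb EN_1(y)\sim\kappa y$. The variables $\xi_k=N_1(k+1)-N_1(k)$ satisfy $\mathbb E(\xi_k-K)^+\le CK^{-1/8}$ for all integers $k\ge0$ and $K\ge1$.*

*Proof.* For a height $y$, put $F(z)=\sigma(z)+\hat\sigma(y-z)$. With $\Delta$ denoting a jump,
$$\tau(y+)=\inf_{0\le z\le y}\bigl\{F(z)+\min(\Delta\sigma(z),\Delta\hat\sigma(y-z))\bigr\}.$$
The inequality $\le$ is clear. For the reverse, take a convergent sequence of optimal pairs whose sums decrease strictly to $y$. Along a subsequence, one coordinate approaches its limit strictly from the right, and lower semicontinuity handles the other.

So $\tau$ can jump only at points $y=x+x'$ for which $J=\Delta\sigma(x)$ and $J'=\Delta\hat\sigma(x')$ are both positive. Almost surely, distinct such pairs have distinct sums. Since $F(x+)=F(x)+J$ and $F(x-)=F(x)+J'$, we get $\tau(y+)=\inf_{z\ne x}F(z)$. The jump therefore exceeds $1$ exactly when $\inf_{z\ne x}F(z)>F(x)+1$.

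Apply the Mecke formula [14, Ch. 4] to the Poisson processes of jumps of $\sigma$ and $\hat\sigma$. After the jumps $J$ and $J'$ are inserted, the processes $F(x+v)-F(x)$, $0<v\le x'$, and $F(x-v)-F(x)$, $0<v\le x$, are independent copies of $X$ started at $J$ and $J'$. Hence
$$\mathbb EN_1(y)=\iint_{x,x'>0,\ x+x'<y}p(x)p(x')\,dx\,dx', \tag{9}$$
where
$$p(x)=\int_1^\infty\mathbb P(\bar X_x<J-1)\,\nu(dJ)=\sqrt{2/\pi}\ \mathbb E(1+\bar X_x)^{-1/2}=\frac{\sqrt2}\pi\int_0^\infty\theta^{-1/2}e^{-\theta}\,\mathbb Ee^{-\theta\bar X_x}\,d\theta .$$
Since $\int_0^\infty(1+u^2)^{-1}\ln u\,du=0$, the exponential factor in (7) increases to $(2\sqrt\theta)^{-1/2}$ as $\lambda\downarrow0$. By monotone convergence,
$$\sqrt\lambda\int_0^\infty e^{-\lambda x}p(x)\,dx\longrightarrow\frac1\pi\int_0^\infty\theta^{-3/4}e^{-\theta}\,d\theta=\frac{\Gamma(1/4)}\pi .$$
The Laplace–Stieltjes transform of (9) is thus asymptotic to $\kappa/\lambda$. Karamata's Tauberian theorem gives the first claim.

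If $\xi_k>K$, then each of the first $\xi_k-K$ jump locations counted by $\xi_k$, say $y=x+x'$, satisfies
$$K<\tau(y+1)-\tau(y)\le\sigma(x+1)-\sigma(x).$$
Imposing this condition in the Mecke formula replaces $p(x')$ by
$$\int_1^\infty\mathbb P\Bigl(J+\sigma(1)>K,\ J+\inf_{0\le v\le x'}X_v>1\Bigr)\nu(dJ)\le\frac C{\sqrt{x'}}\int_1^\infty\mathbb E\bigl[(J+\sigma(1))^{1/4};\,J+\sigma(1)>K\bigr]\nu(dJ).$$
For $x'\ge2$ this inequality follows from (8) and the Markov property at $v=1$. For $x'<2$ it is trivial.

The last integral is at most $CK^{-1/8}$, because the corresponding moment of order $3/8$ is finite. Also $p(x)\le Cx^{-1/2}$ by (8). Since $\int_0^y(x(y-x))^{-1/2}dx=\pi$, the second claim follows. ∎

### 4.2 Counting jumps and plateaus

**Theorem 2.** *Almost surely, $\sqrt\ell\,N_\ell(y)\to\kappa y$ as $\ell\to0$, for all $y>0$. Moreover,*
$$\mathbb E\sup_{\ell\le y^2}\sqrt\ell\,N_\ell(y)\le Cy. \tag{10}$$

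*Proof.* The proof has two steps. We first show that $\xi_k$ is usually a local function of the arms at $(i_k,j_k)$, and then apply Theorem 1.

Let $1\le k\le n$, $m=\lfloor n^{9/10}\rfloor$ and $t=n^{3/2}$. For $y\in[k,k+1]$ put
$$\tau_k(y)=\min_{|x-i_k|\le m-1}\bigl(\sigma(x)+\hat\sigma(y-x)\bigr).$$
Let $\xi_k'$ count the jumps of $\tau_k$ in $[k,k+1)$ which are larger than $1$. This is a function, the same for all $k$, of the first $m$ letters of the two arms. We claim that $\tau_k=\tau$ on $[k,k+1]$ if

1. $i_k,j_k\ge m$;
2. $\min(a_i,b_j)\le t$ whenever $i,j\ge1$ and $i+j\in\{k+1,k+2\}$;
3. $F_k(i)>F_k(i_k)+2t$ whenever $0\le i\le k$ and $|i-i_k|\ge m-2$.

Indeed, condition 1 gives $\tau\le\tau_k$, and condition 2 gives
$$\tau_k(y)\le F_k(i_k)+\min(a_{i_k+1},b_{j_k+1})\le F_k(i_k)+t.$$
Now let $x\in[0,y]$ with $|x-i_k|>m-1$. Choose $0\le i<k$ with $i\le\min(x,k)\le i+1$. By conditions 2 and 3,
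$$\sigma(x)+\hat\sigma(y-x)\ge\sigma(i)+\hat\sigma(k-i-1)=F_k(i)-b_{k-i}=F_k(i+1)-a_{i+1}>F_k(i_k)+t.$$
This proves the claim.

Condition 1 fails with probability at most $C\sqrt{m/k}$, and condition 2 with probability at most $Cn/t$. Put $d=\lfloor m/3\rfloor$. If condition 3 fails, then for some multiple $s$ of $d$ the minima of $F_k$ over $[0,s]$ and $[s+d,k]$ differ by at most $2t$. This difference is $F_k(s+d)-F_k(s)$ plus an independent variable, so its density is at most $Cd^{-2}$. Thus condition 3 fails with probability at most $Cnt/m^3\le Cn^{-1/5}$.

Now apply Theorem 1 to $\phi_k=\min(\xi_k',K)/K$. With Lemma 4 and the preceding estimates, this gives
$$\mathbb E|N_1(n)-nK\bar\phi|\le C(nK^{-1/8}+Kn^{1-c}).$$
Taking $K=\lceil n^{c/2}\rceil$, we get $\mathbb E|N_1(n)-\mathbb EN_1(n)|\le Cn^{1-c}$ with a smaller $c$. Since $\mathbb E\xi_k\le C$, the same bound holds for real $n\ge1$. By scaling,
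$$\sqrt\ell\ \mathbb E|N_\ell(y)-\mathbb EN_\ell(y)|\le Cy(\sqrt\ell/y)^c,\qquad\ell\le y^2.$$
These bounds are summable along geometric sequences of $\ell$. Lemma 4 and monotonicity in $\ell$ and $y$ now give the limit. Summing along $\ell=4^{-p}y^2$, $p\ge0$, and using $\sqrt\ell\,\mathbb EN_\ell(y)\le Cy$ gives (10). ∎

**Theorem 3.** *Almost surely, for all $0\le\delta_1<\delta_2\le1$,*
$$\lim_{\ell\to0}\sqrt\ell\,\mathcal N_\ell(\delta_1,\delta_2)=\frac{\Gamma(1/4)^2}{\pi^2}\bigl(\omega(\delta_2)-\omega(\delta_1)\bigr).$$

*Proof.* Let $\mu_\ell$ put mass $\sqrt\ell$ at each $y\in(0,R)$ where $T$ jumps by more than $\ell$. It suffices to show that $\mu_\ell$ converges weakly to $\kappa$ times Lebesgue measure on $[0,R]$.

Theorem 2 holds in all charts simultaneously. By Lemma 1(a) and (b), for small $\ell$ the restriction of $\mu_\ell$ to $[y_0,R]$ is dominated by the sum of the corresponding measures for finitely many charts. So its mass stays bounded, and every subsequential limit is absolutely continuous. By Lemma 1(c), the density of such a limit is $\kappa$ almost everywhere. It remains to prove that
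$$\lim_{y_0\to0}\ \sup_\ell\ \mu_\ell([0,y_0])=0. \tag{11}$$

Fix a large integer $G$ and let $h=2^{-p}$. Call a chart *active* if $q,q'\in(h/G)\mathbb Z$, $q'-q\le h$, and $Z_\alpha\ge0.9\,g(q'-q)$. There are at most $C/h$ candidates, and each is active with probability at most $h^{0.81}$. With $N_{\ell,\alpha}$ the jump count of $\tau_\alpha$, put
$$Y_p=\sum_{\alpha\text{ active}}\ \sup_{\ell\le4g(h)^2}\sqrt\ell\,N_{\ell,\alpha}(2g(h)).$$
Since $\tau_\alpha$ is independent of $Z_\alpha$, (10) gives $\mathbb EY_p\le Ch^{-0.19}g(h)$. Hence $\sum_pY_p<\infty$ almost surely.

Let $p$ be large, depending on the path. Consider a window $[s,t]$ of height $y$ and length $\delta\in(h/2,h]$. Let $\alpha$ consist of the first and last points of $(h/G)\mathbb Z$ in $(s,t)$, with the sign of $W_t-W_s$. By Lévy's theorem and the choice of $G$,
$$Z_\alpha\ge\omega(\delta)-2\omega(h/G)\ge0.9\,g(\delta),\qquad y<2g(h),\qquad\omega(2\delta)>\omega(\delta).$$
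So $\alpha$ is active, and the jump of $T$ at $y$ is less than $h$.

By the law of the iterated logarithm, the oscillation of $W$ on $[0,4h]$ and on $[1-4h,1]$ is $o(g(h))$. Thus $d_\alpha\ge3h$, and $\alpha$ covers the window. By Lemma 1(a), the heights with $T(y)\in(h/2,h]$ have $\mu_\ell$-mass at most $Y_p$, for every $\ell$. This proves (11). ∎

## 5 Extreme Increments of the Localized Process and of the Modulus

Large increments of $\omega$ correspond to small increments of $\tau$. A small increment of $\tau$ requires both $\sigma$ and $\hat\sigma$ to have small increments at an optimal pair, and a union bound then gives one half of (2). The other half is harder, because many optimal pairs share a coordinate.

### 5.1 Preliminaries

The first lemma is used for the union bound, and the next two for the converse.

**Lemma 5.** *Fix $x_0>0$. Let $0<h\le r\le x_0/3$ and $p,p'\ge x_0$, and put*
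$$H=\sigma(p+r)-\sigma(p-h),\qquad\hat H=\hat\sigma(p'+r)-\hat\sigma(p'-h).$$
*Condition on the increments of $\sigma$ in $[p-r,p+r]$ and of $\hat\sigma$ in $[p'-r,p'+r]$. Then the square $[p-h,p]\times[p'-h,p']$ contains an optimal pair with probability at most $C(H\hat H)^{1/4}$.*

*Proof.* Compare an optimal pair $(x,x')$ in the square with $(x+r+v,\,x'-r-v)$, for $0\le v\le x_0/3$. By monotonicity,
$$[\hat\sigma(p'-r)-\hat\sigma(p'-r-v)]-[\sigma(p+r+v)-\sigma(p+r)]\le H.$$
The left side is a copy of $X_v$. Exchanging the coordinates gives a second copy which is bounded by $\hat H$. The two copies are independent of each other and of the conditioning. Apply (8). ∎

Fix $0<\gamma<1/4$. Call a block $A$ *fast* if $|A(u)-\varepsilon u|\le\gamma\varepsilon$ for $0\le u\le1-\gamma$. A fast block satisfies
$$A(1-\gamma)\le\varepsilon,\qquad A(u)\ge\varepsilon(u-2\gamma)\quad(0\le u\le1). \tag{12}$$

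**Lemma 6.** *For small $\varepsilon$ and all $a\ge2\varepsilon$,*
$$\mathbb P(A\text{ is fast}\mid A(1)=a)\ge\tfrac\gamma2\,e^{-(1+\gamma^2)/2\varepsilon}.$$

*Proof.* Give the underlying Brownian motion drift $1/\varepsilon$. Then $A(u)$ has mean $\varepsilon u$ and variance $\varepsilon^3u$, so by Doob's inequality $A$ is fast with probability at least $1/2$. On this event the Girsanov density is
$$\exp\Bigl(\frac{1-\gamma}\varepsilon-\frac{A(1-\gamma)}{2\varepsilon^2}\Bigr)\le e^{1/2\varepsilon}.$$
So $\mathbb P(A\text{ is fast})\ge\frac12e^{-1/2\varepsilon}$. Conditioning on $A(1)=a$ multiplies the law on $[0,1-\gamma]$ by $f_\gamma(a-A(1-\gamma))/f_1(a)$. For a fast block this factor is at least $\gamma e^{-\gamma^2/2\varepsilon}$. ∎

Fix an integer $S\ge4$. Put $\eta=1/S$ and $m_s=\lceil n^{s\eta}\rceil$ for integers $s\ge0$. Call $(i,j)$ *$s$-minimal* if both its arms lie in $E_{m_s}$. Let $D_s$ be the number of $j'$ such that $2m_s\le|j'-j|<2m_{s+1}$ and $(i,j')$ is $s$-minimal. Define $\hat D_s$ likewise, varying $i$ instead of $j$. Both are functions of the first $3m_{s+1}$ letters of the arms at $(i,j)$.

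**Lemma 7.** *With $\mathbb Q\otimes\mathbb Q$-probability bounded away from zero as $n\to\infty$,*
$$D_s\le n^{1/2+7\eta}\quad\text{and}\quad\hat D_s\le n^{1/2+7\eta}\qquad\text{for all }0\le s\le S-3. \tag{13}$$

*Proof.* For a single arm, let $U_s$ be the conditional $\mathbb P$-probability of $E_{m_s}$ given the first coordinates of its letters. Let $V_s$ be the same probability given the second coordinates. Under $\mathbb P$ these variables are independent, each with mean $u_{m_s}$. By Markov's inequality,
$$\mathbb P\bigl(U_sV_s>n^\eta m_s^{-1/2}\bigm|E_{m_{s+1}}\bigr)\le\frac{u_{m_s}^2m_s^{1/2}}{n^\eta u_{m_{s+1}}}\le Cn^{-\eta/2}.$$
By Lemma 2(c), with $\mathbb Q$-probability tending to one, $U_sV_s\le n^\eta m_s^{-1/2}$ for all $s\le S-3$.

Round each $U_s$ and $V_s$ upward to the set $\{n^{-1},n^{-1+\eta},\dots,1\}$. On the event just described, the product of the rounded values is at most $z_s=n^{3\eta}m_s^{-1/2}$. The number of possible lists of rounded values depends only on $S$. So, with probability bounded away from zero, two independent $\mathbb Q$-arms $\mathsf R,\mathsf L$ both lie in this event and have the same list. In that case
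$$Z_s:=U_s(\mathsf R)V_s(\mathsf L)\le z_s,\qquad\hat Z_s:=V_s(\mathsf R)U_s(\mathsf L)\le z_s\qquad(s\le S-3). \tag{14}$$

The blocks of $\sigma$ are the first coordinates of $\mathsf R_{ij}$ and the second coordinates of $\mathsf L_{ij}$. Hence, under $\mathbb P$, the variable $Z_s$ is the conditional probability given $\sigma$ that $(i,j')$ is $s$-minimal, for every $j'$. When $|j'-j|\ge2m_s$, the events for $j$ and $j'$ are conditionally independent. Therefore
$$\mathbb E\bigl[D_s\mathbf 1_{\{Z_s\le z_s\}}\bigm|(i,j)\text{ is }(s+2)\text{-minimal}\bigr]\le\frac{4m_{s+1}z_su_{m_s}^2}{u_{m_{s+2}}^2}\le Cn^{1/2+6\eta}.$$
By Markov's inequality and Lemma 2(c), the event $\{Z_s\le z_s,\ D_s>n^{1/2+7\eta}\}$ has $\mathbb Q\otimes\mathbb Q$-probability tending to zero. The same holds for $\hat Z_s$ and $\hat D_s$. Together with (14), this proves the lemma. ∎

### 5.2 Extreme increments

Write $\varphi(r)=r^2/\ln(1/r)$.

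**Theorem 4.** *Almost surely, for all $0<y_1<y_2$,*
$$\liminf_{r\to0}\ \inf_{\substack{(x,x')\in[y_1,y_2]^2\\ \text{optimal}}}\frac{\tau(x+x')-\tau(x+x'-r)}{\varphi(r)}\ge1 \tag{15}$$
*and*
$$\limsup_{r\to0}\ \inf_{y_1\le y\le y_2-r}\frac{\tau(y+r)-\tau(y)}{\varphi(r)}\le1. \tag{16}$$

*Proof.* It is enough to treat fixed rational $y_1,y_2$.

For (15), put $h=\gamma r$ and $\varepsilon=(1-\gamma)^3\varphi(r)$. Cover $[y_1,y_2]^2$ by $O(r^{-2})$ squares as in Lemma 5. Suppose that one of them contains an optimal pair with $\tau(x+x')-\tau(x+x'-r)\le\varepsilon$. Comparison with $(x-r,x')$ and $(x,x'-r)$ gives
$$\sigma(p-h)-\sigma(p-r)\le\varepsilon,\qquad\hat\sigma(p'-h)-\hat\sigma(p'-r)\le\varepsilon.$$
These two increments, $H$ and $\hat H$ are mutually independent, and $\mathbb EH^{1/4}\le C\sqrt r$. By Lemma 5, the probability that such a square exists is at most
$$Cr^{-1}e^{-(r-h)^2/\varepsilon}=Cr^{\gamma/(1-\gamma)}.$$
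Apply the Borel–Cantelli lemma with $r$ running through the negative powers of $1+\gamma$. Then use monotonicity in $r$ and let $\gamma\to0$.

For (16), put $\varepsilon=(1+\gamma)/\ln n$. Choose $\eta=1/S$ so small that the lower bound in Lemma 6 exceeds $\rho=n^{-1/2+10\eta}$ for large $n$. This is possible because $1+\gamma^2<1+\gamma$. Put $m=\lfloor n^{1-\eta}\rfloor$. Let $I\subset\{1,\dots,n\}$ be an interval whose length is at least a fixed positive fraction of $n$.

Call $k\in I$ *usable* if

1. the arms at $(i_k,j_k)$ satisfy (13), and the first $m$ partial sums of each are at least $2\varepsilon$;
2. $i_k,j_k\ge m$, and each of the two words in the proof of Theorem 1 begins with a piece of length at most $m$.

Under $\mathbb Q$, all partial sums are at least the sum of the first piece, which is positive. Since $\varepsilon\to0$, Lemma 7 shows that condition 1 has $\mathbb Q\otimes\mathbb Q$-probability bounded away from zero. By (4) and Lemma 2(b), condition 2 fails with probability at most $C\sqrt{m/k}+2u_m$.

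By Theorem 1 and Markov's inequality, with probability at least $1-Cn^{-c}$ there are at least $cn$ usable indices. In that case some interval of length $m_{S-2}$ contains a set $I'$ of at least $cn^{1-2\eta}$ of them.

For $k\in I'$, the point $(i_k,j_k)$ is $s$-minimal for all $s\le S-3$. By (13), it therefore shares a coordinate with at most $Cn^{1/2+7\eta}$ other such points. The least partial sum of a positive word occurs at the end of its first piece, so
$$F_k(i)\ge F_k(i_k)+2\varepsilon\qquad(0\le i\le k,\ i\ne i_k). \tag{17}$$
In particular $a_{i_k+1}\ge2\varepsilon$ and $b_{j_k+1}\ge2\varepsilon$.

The set $I'$ can be chosen as a function of the values of $\sigma$ and $\hat\sigma$ at the integers. Given those values, the blocks are independent. By Lemma 6 and thinning, we can mark the distinct blocks among $A_{i_k+1},B_{j_k+1}$, $k\in I'$, independently with probability $\rho$, in such a way that every marked block is fast.

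Let $Y$ count the $k\in I'$ for which both blocks are marked. Its conditional mean is $|I'|\rho^2$, and its conditional variance is at most $|I'|\rho^2+C|I'|n^{1/2+7\eta}\rho^3$. So the conditional probability that $Y=0$ is at most
$$\frac1{|I'|\rho^2}+\frac{Cn^{1/2+7\eta}}{|I'|\rho}\le Cn^{-\eta}.$$

Suppose that both blocks are fast for some $k\in I'$. By (12),
$$\tau(k+2-2\gamma)\le F_k(i_k)+2\varepsilon.$$
To bound $\tau(k+1)$ from below, consider $\sigma(x)+\hat\sigma(k+1-x)$ for $x\in[i,i+1]$, where $0\le i\le k$. If $i\ne i_k$, it is at least $F_k(i)\ge F_k(i_k)+2\varepsilon$ by (17). If $i=i_k$, it is at least $F_k(i_k)+(1-4\gamma)\varepsilon$ by (12). Thus, with probability at least $1-Cn^{-c}$, some $k\in I$ satisfies
$$\tau(k+2-2\gamma)-\tau(k+1)\le\frac{(1+4\gamma)(1+\gamma)}{\ln n}.$$

Apply this to $h^{-2}\tau(h\,\cdot)$, with $n=\lfloor y_2/h\rfloor$ and $I=\mathbb Z\cap[y_1/h,\,n-2]$. With probability at least $1-Ch^c$, there is a subinterval of $[y_1,y_2]$ of length $(1-2\gamma)h$ on which $\tau$ increases by at most $(1+4\gamma)(1+\gamma)h^2/\ln n$. Apply the Borel–Cantelli lemma with $h$ running through the negative powers of $1+\gamma$. Monotonicity and the limit $\gamma\to0$ give (16). ∎

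**Theorem 5.** *Almost surely, for all $0<\delta_1<\delta_2\le1$ with $\omega(\delta_1)<\omega(\delta_2)$,*
$$\lim_{\varepsilon\to0}\ \sup_{\delta_1\le\delta\le\delta_2-\varepsilon}\frac{\omega(\delta+\varepsilon)-\omega(\delta)}{\sqrt{2\varepsilon\ln(1/\varepsilon)}}=\frac12.$$

*Proof.* We first show that, for all $0<y_1<y_2\le R$,
$$\inf_{y_1\le y\le y_2-r}\bigl(T(y+r)-T(y)\bigr)\sim\varphi(r)\qquad(r\to0). \tag{18}$$
The upper bound follows from (16) and Lemma 1(c).

For the lower bound, take the charts of Lemma 1(b) with $y_0=y_1$, and let $r<\min(x_0,y_1)$. Each height $y\in[y_1,R]$ has a window covered by one of them, with margins in $[x_0,R]$. Lemma 1(a) and (3) give
$$T(y)-T(y-r)\ge T_\alpha(y)-T_\alpha(y-r).$$
Now (15), applied in these finitely many charts, proves (18).

Put $r=\lambda g(\varepsilon)$, so that $\varphi(r)\sim4\lambda^2\varepsilon$. Suppose that $\omega(\delta+\varepsilon)-\omega(\delta)>r$ for some $\delta\ge\delta_1$. Then $T(y+r)-T(y)\le\varepsilon$ for some $y>\omega(\delta_1)$. If $\lambda>1/2$, (18) excludes this for small $\varepsilon$.

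If $\lambda<1/2$, apply (18) with $\omega(\delta_1)<y_1<y_2<\omega(\delta_2)$. For every small $\varepsilon$ it gives an interval $[T(y),T(y+r)]\subset[\delta_1,\delta_2]$ of length less than $\varepsilon$, on which $\omega$ increases by $r$. ∎

### 5.3 Consequences

We finish with the size of the growth set and the behavior of the ratio $\omega/g$.

**Corollary 1.** *Almost surely, $\mathcal K$ has Lebesgue measure zero, and its Hausdorff and Minkowski dimensions equal $1/2$. As $\varepsilon\to0$, the measure of its $\varepsilon$-neighborhood is asymptotic to $2\sqrt2\,\kappa R\sqrt\varepsilon$.*

*Proof.* Use Lemma 5 with $r=h$. Let $Q$ be the least number of closed intervals of length $h^2$ which cover $\sigma([p-h,p])$, and define $\hat Q$ similarly. By scaling, the law of $Q$ does not depend on $h$. It has a geometric tail by the strong Markov property: each time a new interval is started, the rest of the range fits into it with probability at least $\mathbb P(\sigma(1)\le1)$. Hölder's inequality gives $\mathbb E[QH^{1/4}]\le C\sqrt h$.

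The values of $\sigma(x)+\hat\sigma(x')$ on one square are covered by $Q\hat Q$ intervals of length $2h^2$. By Lemma 5, the values at all optimal pairs in $[x_0,x_1]^2$ are covered by intervals of expected total length at most $Ch^{-2}\cdot h\cdot h^2=Ch$. Letting $h\to0$ shows that these values form a null set. By Lemma 1(a) and (b), $T([0,R])$ is null, and hence so is $\mathcal K$.

The $\varepsilon$-neighborhood of $\mathcal K$ therefore has measure
$$\int_0^{2\varepsilon}\mathcal N_\ell(0,1)\,d\ell+O(\varepsilon).$$
Theorem 3 gives the stated asymptotics, and hence the Minkowski dimension. Finally, $\omega(\delta+\varepsilon)-\omega(\delta)\le\omega(\varepsilon)=O(g(\varepsilon))$. The mass distribution principle, applied to $d\omega$, shows that the Hausdorff dimension is at least $1/2$. ∎

**Corollary 2.** *Almost surely, $\omega/g$ has strictly negative derivative on an open subset of $(0,1/e)$ of full measure. Its total variation on $[\delta,1/e]$ is asymptotic to $\ln(1/\delta)$ as $\delta\to0$. In particular, it is monotone on no interval $(0,\delta_0)$.*

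*Proof.* Put $f=\omega/g$. The first claim follows from Corollary 1, since $g'>0$ on $(0,1/e)$. In the identity
$$df=g^{-1}\,d\omega-f\,d\ln g,$$
the measures $g^{-1}d\omega$ and $f\,d\ln g$ are positive and mutually singular. So the total variation of $f$ on $[\delta,1/e]$ equals
$$2\int_\delta^{1/e}f\,d\ln g+f(1/e)-f(\delta).$$
By Lévy's theorem $f(\delta)\to1$, and this expression is asymptotic to $2\ln(1/g(\delta))\sim\ln(1/\delta)$. A bounded monotone function has finite variation, which gives the last claim. ∎
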